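\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\mathrm{ER}_n}
\newcommand{\Giant}{\mathcal{C}_{(1)}}
\newcommand{\dlow}{\underline{d}}

\title{Optimal Landmark-Based Node Representations for Almost All Pairs:\\
Random Graphs Are the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landmark embeddings estimate graph distances from below. Matou\v{s}ek (1996) showed that
$O(n^{1/c}\log n)$ coordinates give distortion $2c-1$ on all pairs of any $n$-node graph. Le, Ruiz and
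Dhara (2025) showed that about $n^{1/(2c-1)}$ coordinates suffice for a random pair in a sparse
Erd\H{o}s--R\'enyi graph. Our main result is that the smaller exponent holds on \emph{every} graph:
$O(n^{1/(2c-1)})$ landmark sets, found in polynomial time, give distortion $2c-1$ from every node to all
but an arbitrarily small constant fraction of the others. Random bipartite graphs show that this is
optimal up to a constant factor, for every distortion below $2c+1$ and every normed space fixed in
advance. This determines the dimension of almost-all-pairs embeddings at every constant distortion.
Sparse random graphs do become easier than the worst case when the maximum norm is replaced. We construct
one message-passing network and one norm that achieve distortion $\alpha>1$ on almost all of them in
dimension $n^{1/(2\alpha)+o(1)}$, and this exponent is also optimal.
\end{abstract}

\section{Introduction}

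\subsection{Motivations}

A landmark embedding describes each node by its distances to $D$ sets of reference nodes. The
$\ell_\infty$ distance between two such vectors never exceeds the graph distance. This one-sided guarantee
is what allows the estimate to guide an exact $A^*$ search \cite{GH05}, and it must hold for all pairs.
Accuracy only affects the speed of the search, so it is reasonable to require it for most pairs only.

Le, Ruiz and Dhara \cite{LRD25} proved that on sparse Erd\H{o}s--R\'enyi (ER) graphs, distortion $2c-1$ is
reached with the dimension exponent $1/(2c-1)$, against the classical worst-case exponent $1/c$
\cite{Mat96}. They asked for extensions to more complex networks, and later treated inhomogeneous random
graphs \cite{LRD26}. Their setting differs from the classical one in two respects: the graph is random,
and so is the queried pair. In this work we ask which of the two is responsible for the gain, and what the
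best possible dimension is when nothing is assumed about the network.

\subsection{Our Contributions}

\noindent\textbf{Theoretical Contributions.} We show that the randomness of the pair is enough. For every
graph, and indeed every finite metric space, $O(c\,\delta^{-10}n^{1/(2c-1)})$ landmark sets give
distortion $2c-1$ from each node to all but $\delta n$ nodes (Theorem~\ref{thm:upper}). \emph{This is our
main result.} For a given dimension, it roughly halves the distortion in Matou\v{s}ek's theorem on almost
all pairs.

We prove a matching lower bound for every fixed normed space (Theorem~\ref{thm:lower}), without the girth
conjecture. The optimal dimension is therefore $\Theta(n^{1/(2c-1)})$ for each distortion in $[2c-1,2c+1)$
and each fixed $\delta\in(0,1/2)$. The extremal examples are random bipartite graphs. At distortion
$2c-1$, sparse ER graphs are also extremal for $\ell_\infty$, up to logarithmic factors
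(Proposition~\ref{prop:er}).

\medskip
\noindent\textbf{Methodological Contributions.} To take advantage of a sparse random graph, we change both
the encoder and the decoder. We give a graph neural network (GNN) and a norm, both fixed before the graph
is drawn, that achieve distortion $\alpha>1$ on \emph{all} pairs of the giant component in dimension
$n^{1/(2\alpha)}(\log n)^{O(1)}$. Up to logarithmic factors, this is the square root of what $\ell_\infty$
requires, and no fixed norm does better (Theorem~\ref{thm:gnn-er}).

\subsection{Related Works}

Distances to random sets were used as coordinates by Bourgain \cite{Bou85}. Johnson, Lindenstrauss and
Schechtman \cite{JLS87} obtained distortion $\alpha$ in dimension $n^{O(1/\alpha)}$. Matou\v{s}ek
\cite{Mat96} obtained the exponent $1/c$ for $\alpha=2c-1$, and proved it optimal for a fixed normed space
whenever sufficiently dense graphs of large girth exist. Das Sarma et al.\ \cite{DS10} developed the method
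into a practical distance sketch.

Two relaxations of the all-pairs requirement are close to ours. In embeddings with slack
\cite{KSW09,ABC05}, the exceptional pairs may also be \emph{expanded}. Constant dimension then suffices
for constant distortion, but the estimate is no longer a lower bound. Kleinberg, Slivkins and Wexler
\cite{KSW09} also obtain valid lower bounds that are accurate on most pairs, under a doubling assumption.
Average distortion \cite{Rab08} keeps the one-sided guarantee. Naor \cite{Nao21} showed that average
distortion $\alpha$ requires dimension $n^{\Omega(1/\alpha)}$ on expanders, which matches the all-pairs
upper bounds up to the constant in the exponent. We know of no earlier one-sided result for general graphs
that improves on Matou\v{s}ek's exponent for most pairs.

Our upper bound uses a dependent random choice \cite{FS11} and the standard device of deleting
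non-expanding sets, as in \cite{Kri18}. Our lower bounds for fixed norms follow the rounding and counting
method of \cite{Bou85,Mat96}. Zhang, Yu and Goel \cite{ZYG19} use counting in a similar way for exact
distance labels on random graphs. The GNN combines the local views of distributed computing
\cite{Lin92,Lou20} with the width estimates of Kashin, Garnaev and Gluskin \cite{Kas77,GG84}.

\medskip
\noindent\textbf{Notation.} A graph $G=(V,E)$ is undirected, has $n$ nodes, and has shortest path distance
$d$. For $A\subseteq V$, $N_r(A)$ and $\partial N_r(A)$ are the sets of nodes at distance at most $r$ and
exactly $r$ from $A$. The largest component is $\Giant$, and $\ER(\lambda/n)$ is the ER law with edge
probability $\lambda/n$. For a relation $F$, we put $F(x)=\{y:(x,y)\in F\}$ and
$F^{-1}(y)=\{x:(x,y)\in F\}$. We abbreviate $\ell=\log n$. An event holds with high probability (w.h.p.)
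if its probability tends to $1$ as $n\to\infty$.

\section{Admissible Embeddings and the Landmark Algorithm}

An embedding $u\mapsto\x_u$ of a graph into a normed space is \emph{admissible} if
$\|\x_u-\x_v\|\le d(u,v)$ for all $u,v$. It is an \emph{$(\alpha,\delta)$-embedding} if, in addition,
$\|\x_u-\x_v\|\ge d(u,v)/\alpha$ for all but a $\delta$ fraction of the ordered pairs.

Nonempty landmark sets $S_1,\dots,S_D\subseteq V$ define the coordinates $[\x_u]_i=d(u,S_i)$ and the
estimate $\dlow(u,v)=\|\x_u-\x_v\|_\infty$. This embedding is admissible by the triangle inequality. Given
an integer $c\ge1$, we say that a set $S$ \emph{resolves} $(u,v)$ if
\[
|d(u,S)-d(v,S)|\ge\frac{d(u,v)}{2c-1}.
\]
Algorithm~\ref{alg} chooses each landmark set according to the pairs that are still unresolved.

\begin{algorithm}[ht]
\caption{Adaptive Landmark Algorithm}\label{alg}
\KwInput{Connected graph $G=(V,E)$, integer $c\ge1$, and $\delta\in(0,1)$.}
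\KwOutput{Lower bounds $\dlow(u,v)$ for all $u,v\in V$.}
$H\gets\{(u,v):u\ne v\}$\;
\While{$U:=\{u:|H(u)|>\delta n\}$ is nonempty}{
  $S\gets$ the set given by Proposition~\ref{prop:one} for $H\cap(U\times V)$\;
  append the coordinate $d(u,S)$ to $\x_u$ for every $u\in V$\;
  remove from $H$ all pairs resolved by $S$\;
}
$\dlow(u,v)\gets\|\x_u-\x_v\|_\infty$\;
\end{algorithm}

\section{Known Distortions for Worst-Case and Random Graphs}

We recall the two results that serve as our benchmarks. Neither is used in the proofs.

\begin{theorem}[\textbf{All Pairs, Adapted From \cite{Mat96}}]\label{thm:mat}
For every integer $c\ge1$, every connected graph has a landmark embedding of dimension
$O(c\,n^{1/c}\log n)$ with $\dlow(u,v)\ge d(u,v)/(2c-1)$ for all $u,v$.
\end{theorem}

\begin{theorem}[\textbf{Random Pairs in Random Graphs, Adapted From \cite{LRD25}}]\label{thm:lrd}
Fix $\lambda,\alpha>1$ and $\varsigma>0$. Let $G\sim\ER(\lambda/n)$, and let $u,v$ be uniform in $\Giant$.
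A landmark embedding of dimension $O(n^{1/\alpha+\varsigma})$ with uniformly sampled sets satisfies
$\dlow(u,v)\ge d(u,v)/\alpha$ w.h.p.
\end{theorem}

\section{Distortions on Almost All Pairs of an Arbitrary Graph}

\subsection{Main Results on Distortions}

\begin{theorem}[\textbf{Sufficient Dimension on Every Graph}]\label{thm:upper}
Let $G$ be any connected graph, with arbitrary positive edge lengths. Let $c\ge1$ be an integer and
$\delta\in(0,1)$. In time polynomial in $n$ and $c$, Algorithm~\ref{alg} selects
\[
D\le 2^{34}\,c\,\delta^{-10}\,n^{1/(2c-1)}
\]
landmark sets. For every node $u$, all but at most $\delta n$ nodes $v$ satisfy
\[
\frac{d(u,v)}{2c-1}\le\dlow(u,v)\le d(u,v),
\]
and the second inequality holds for all pairs.
\end{theorem}

\begin{theorem}[\textbf{Necessary Dimension in Every Fixed Norm}]\label{thm:lower}
Fix an integer $c\ge1$, $\alpha\in[1,2c+1)$ and $\delta\in[0,1/2)$. There are $\theta,\kappa>0$ with the
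following property. Let $X_n$ be any normed spaces with $\dim X_n\le\kappa n^{1/(2c-1)}$. Let $G$ be the
random bipartite graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ and edge
probability $p=\theta n^{1/(2c-1)-1}$. Then w.h.p.\ $G$ is connected and has no
$(\alpha,\delta)$-embedding into $X_n$.
\end{theorem}

Let $D^*(n,\alpha,\delta)$ be the least dimension of a normed space into which every connected $n$-node
graph has an $(\alpha,\delta)$-embedding. The two theorems give
\[
D^*(n,\alpha,\delta)=\Theta\bigl(n^{1/(2c-1)}\bigr)
\qquad\text{for fixed }2c-1\le\alpha<2c+1\text{ and }0<\delta<\tfrac12,
\]
and landmark embeddings attain this order. At distortion $3$, for instance, the dimension is
$\Theta(n^{1/3})$, whereas Theorem~\ref{thm:mat} gives $O(n^{1/2}\log n)$.

With $\delta=n^{-\varsigma/10}$, Theorem~\ref{thm:upper} gives the dimension and the guarantee of
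Theorem~\ref{thm:lrd} at $\alpha=2c-1$ on every graph. It also bounds the average distortion. Add one
landmark $o$ that minimizes $\sum_u d(u,o)$. Then every unresolved pair has
$\dlow(u,v)\ge d(u,v)-2d(u,o)$, and hence
$\sum_{u,v}\dlow(u,v)\ge\bigl(\frac1{2c-1}-2\delta\bigr)\sum_{u,v}d(u,v)$.

The next statement shows that at odd distortions, sparse ER graphs are essentially as hard for
$\ell_\infty$ as any graph. It is the usual concentration argument for expanders, carried out with the
exact growth rate.

\begin{proposition}\label{prop:er}
For every $\lambda>1$ there is $\delta_0>0$ such that the following holds w.h.p.\ for
$G\sim\ER(\lambda/n)$ and fixed $\alpha\ge1$. Every $(\alpha,\delta_0)$-embedding of $\Giant$ into
$\ell_\infty^D$ has $D\ge n^{1/\alpha}(\log n)^{-O(1)}$.
\end{proposition}

\subsection{Idea of Proofs and Supporting Results}

Matou\v{s}ek's argument grows balls around the two ends of a pair, and stops when they meet halfway. When
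the unresolved pairs are dense, we can grow sets over almost the whole distance. Fix a target $v$, and
suppose for simplicity that all unresolved pairs have length $(2c-1)\tau$. Starting from a source $u$ that
is unresolved with $v$, take steps shorter than $\tau$, alternating between such sources and their
unresolved targets. If enough small sets fail to grow by the factor $K=n^{1/(2c-1)}$, then one landmark
set resolves about a $1/K$ fraction of the pairs. Otherwise, after $2c-2$ steps we reach about a $1/K$
fraction of the sources $s$. Each of them has $d(s,v)-d(s,u)\ge\tau$, so a single random landmark resolves
$(u,v)$ with probability about $1/K$. Returning to the sources takes an even number of steps, which is why
the thresholds are the odd integers.

From now on, $U\subseteq V$ has $m$ elements, and $\pi,\nu$ are the uniform probability measures on $U,V$.
The \emph{mass} of a set of pairs is its measure under $\pi\times\nu$. The first lemma handles pairs of
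unequal lengths, by letting us end the walk at sources that are farther from $v$ than all earlier ones.

\begin{lemma}\label{lem:windows}
Let $U$ be linearly ordered, let $F\subseteq U\times V$ have mass at least $\rho>0$, and let $m\ge8/\rho$.
Put $\eta=\rho^2/256$. In polynomial time one can find nonempty sets $P,P'\subseteq U$ and $Q\subseteq V$,
with all of $P$ preceding all of $P'$, such that for all $x\in P$ and $y\in Q$,
\[
\nu(F(x)\cap Q)\ge\eta,\qquad \pi(F^{-1}(y)\cap P)\ge\eta,\qquad \pi(F^{-1}(y)\cap P')\ge\eta .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:windows}. \end{proof}

\begin{lemma}\label{lem:growth}
Let $L_0,\dots,L_t$ be nonempty layers. Even layers are subsets of $U$, measured by $\pi$, and odd layers
are subsets of $V$, measured by $\nu$. Between consecutive layers, some pairs are called \emph{demands}
and some are called \emph{near}. Suppose that for $i<t$, each point of $L_i$ forms demands with a subset of
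$L_{i+1}$ of measure at least $\eta$. Let $1\le K\le\eta m/6$. In polynomial time one can find either
\begin{enumerate}
\item[(i)] sets $A\subseteq L_i$ and $B\subseteq L_{i+1}$ with no near pair between them, but with demands
of mass at least $\eta^2/(12K)$ between them; or
\item[(ii)] a set $Z\subseteq L_0$ with $\pi(Z)\le\eta/6$ such that, from every $u\in L_0\setminus Z$,
paths of near pairs through $L_0,L_1,\dots,L_t$ reach a subset of $L_t$ of measure at least
$\min\{K^t/m,\eta/12\}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:growth}. \end{proof}

\begin{proposition}\label{prop:one}
Let $H\subseteq U\times V$ satisfy $\nu(H(u))\ge\delta$ for all $u\in U$. In polynomial time one can find a
landmark set that resolves a subset of $H$ of mass at least $2^{-31}\delta^{10}m^{-1/(2c-1)}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:one}. \end{proof}

For ER graphs we need neighborhood estimates that hold for all sets simultaneously.

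\begin{lemma}\label{lem:er}
Let $G\sim\ER(\lambda/n)$ with fixed $\lambda>1$. W.h.p., for all nonempty $A,B\subseteq V$, all $u\in V$
and all integers $r,r'\ge0$:
\begin{enumerate}
\item[(a)] if $|\partial N_r(A)|\ge|A|\ell^4$ and $|N_r(A)|\le n/\ell$, then
$|\partial N_{r+1}(A)|\ge\lambda(1-O(1/\ell))|\partial N_r(A)|$;
\item[(b)] $|\partial N_{r+1}(u)|\le\lambda(1+1/\ell)\max\{|\partial N_r(u)|,\ell^4\}$, and
$|N_r(u)|=O(\ell^4\lambda^r)$;
\item[(c)] if $|\partial N_r(A)|\,|\partial N_{r'}(B)|\ge(|A|+|B|)n\ell^2$, then $d(A,B)\le r+r'+1$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:erlemma}. \end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:er} are proved in
Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:er}.

\section{GNN-Based Embeddings with a Fixed Norm}

We now seek an encoder and a norm that do not depend on the graph, and yet use fewer dimensions on sparse
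random graphs than Proposition~\ref{prop:er} allows for $\ell_\infty$. Graphs in this section are
unweighted and have node set $[n]$. Consider the message-passing recursion
\[
E_0(u)=\varnothing,\qquad E_r(u)=\bigcup_{w:\,uw\in E}\bigl(\{uw\}\cup E_{r-1}(w)\bigr).
\]
Thus $E_r(u)$ consists of the edges on walks of length at most $r$ from $u$. We call
$h_r(u)=(r,u,E_r(u))$ a \emph{view} of \emph{size} $|E_r(u)|$. Given a depth $T$, a budget $\Lambda$, and a
vector $\g(h)\in\R^D$ for each possible view $h$, the network outputs
\begin{equation}\label{eq:gnn}
\x_u=\sum_{r=1}^T\g(h_r(u)).
\end{equation}
We set $\g(h)=0$ for views of size $0$ or larger than $\Lambda$. An oversized view can then be replaced by
an overflow symbol, so messages have $O(\Lambda\log n)$ bits. This is a GNN with node identifiers and
unrestricted layer functions, as in \cite{Lou20}. Its accuracy is governed by
\[
\Lambda_a(u)=\sum_{r=1}^a\ \sum_{w\in N_{a-r}(u)}|E_r(w)|.
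\]

\begin{theorem}[\textbf{One Network and One Norm for All Graphs}]\label{thm:gnn}
Let $n,\Lambda\ge2$, $1\le T\le n$ and $\varepsilon\in(0,1)$. For some
$D=O(\varepsilon^{-2}T^2\Lambda\log\Lambda\log n)$, there are vectors $\g(h)$ and a norm on $\R^D$,
depending only on these parameters, such that \eqref{eq:gnn} is admissible on every graph on $[n]$.
Moreover,
\[
\|\x_u-\x_v\|\ge(1-\varepsilon)\min\{d(u,v),\,a+b\}
\]
whenever $u,v$ lie in the same component and the integers $0\le a,b\le T$ satisfy
$\Lambda_a(u),\Lambda_b(v)\le\Lambda$.
\end{theorem}

\begin{theorem}[\textbf{Optimal Fixed Norm for Random Graphs}]\label{thm:gnn-er}
Fix $\lambda,\alpha>1$ and let $G\sim\ER(\lambda/n)$. There is a constant $C$ such that:
\begin{enumerate}
\item[(i)] For a network \eqref{eq:gnn} of depth $O(\log n)$ and a norm of dimension at most
$n^{1/(2\alpha)}(\log n)^C$, both independent of $G$, the output is w.h.p.\ an $(\alpha,0)$-embedding of
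$\Giant$.
\item[(ii)] For any normed spaces $X_n$ with $\dim X_n\le n^{1/(2\alpha)}(\log n)^{-C}$, w.h.p.\ $\Giant$
has no $(\alpha,0)$-embedding into $X_n$.
\end{enumerate}
\end{theorem}

The saving comes from adding the radii $a$ and $b$ while paying only for the larger neighborhood. A linear
functional of \eqref{eq:gnn} can place a peak at $u$ and a trough at $v$. Because the norm is fixed in
advance, this functional must be Lipschitz on every other graph as well. We achieve this by comparing
shallower and shallower views as we move away from $u$ and $v$. Deep views are expensive to encode, but
few of them are tested, and the two effects balance. The proofs are in Appendices~\ref{app:gnn}
and~\ref{app:gnn-er}.

\section{Conclusion}

When an embedding may never overestimate a distance and must be accurate on almost all pairs, its optimal
dimension is $\Theta(n^{1/(2c-1)})$ for distortions in $[2c-1,2c+1)$. Landmarks achieve this on every
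graph, and random graphs show that no fixed norm improves on it. Sparse ER graphs admit the smaller
exponent $1/(2\alpha)$, but only with a norm other than $\ell_\infty$.

\medskip
\noindent\textbf{Limitations and Future Work.} Our landmark sets are chosen adaptively from the distance
matrix, and we make no such claim for uniform sampling. At distortions strictly between odd integers,
Theorem~\ref{thm:lrd} still improves on the worst case. The constant and the factor $\delta^{-10}$ are not
optimized. We do not know how the exponent moves from $1/(2c-1)$ towards $1/c$ as $\delta$ decreases to
$1/n$. The GNN results concern representation only: we do not show that the network can be learned, or
that its norm can be evaluated efficiently.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:windows}}\label{app:windows}

Call $y\in V$ heavy if $\pi(F^{-1}(y))\ge\rho/2$. The pairs of $F$ with a heavy second entry have mass at
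least $\rho/2$. A \emph{cut} splits $U$ just after one of its $m$ elements. It is \emph{balanced} for $y$
if each side contains at least a quarter of $F^{-1}(y)$.

A heavy $y$ has $b\ge\rho m/2\ge4$ partners. Cutting after the $i$-th of them is balanced when
$b/4\le i\le3b/4$, and there are at least $b/2-1\ge b/4$ such $i$. So a uniformly random cut is balanced
for $y$ with probability at least $\rho/8$. Hence, for some cut $(P_0,P')$, the set $Q_0$ of heavy nodes
for which it is balanced carries mass at least $\rho^2/16$. We find this cut by trying all $m$. Then
$F\cap(P_0\times Q_0)$ has mass at least $\rho^2/64=4\eta$.

Repeatedly delete from $P_0$ or $Q_0$ a point whose remaining partners on the other side have measure less
than $\eta$. Deletions on each side remove mass at most $\eta$ in total, so nonempty sets $P,Q$ remain.
They satisfy the first two inequalities. The third holds because every $y\in Q_0$ has
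$\pi(F^{-1}(y)\cap P')\ge\rho/8\ge\eta$. \qed

\subsection{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Write $\mu$ for the measure of the layer in question, and put $a=\eta/(6K)$. Every point has measure at
most $1/m\le a$. We maintain sets $Z_i\subseteq L_i$, initially empty. For $A\subseteq L_i$, let
$\Gamma(A)$ be the set of points of $L_{i+1}\setminus Z_{i+1}$ that are near some point of $A$. We preserve
the invariant
\begin{equation}\label{eq:inv}
\mu(\Gamma(Z_i))\le K\mu(Z_i)\qquad(0\le i<t).
\end{equation}

A \emph{search} from $u\in L_0\setminus Z_0$ starts with $A_0=\{u\}$ and proceeds as follows for
$i=0,\dots,t-1$. If $\mu(A_i)\le a$, let $A_i'=A_i$. Otherwise let $A_i'$ be a subset of $A_i$ with measure
in $[a/2,a]$. If $\mu(\Gamma(A_i'))>K\mu(A_i')$, continue with $A_{i+1}=\Gamma(A_i')$. If not, the search
\emph{fails}, and we add $A_i'$ to $Z_i$.

A failure preserves \eqref{eq:inv}, since $A_i'$ is disjoint from the old $Z_i$, and enlarging $Z_i$ can
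only shrink $\Gamma(Z_{i-1})$. There are at most $tn$ failures. We run searches until either some
$\mu(Z_i)\ge a$ for the first time, or the searches from all $u\in L_0\setminus Z_0$ succeed.

In the first case, $a\le\mu(Z_i)\le2a$ and $\mu(Z_{i+1})<a$. Take $A=Z_i$ and
$B=L_{i+1}\setminus(Z_{i+1}\cup\Gamma(Z_i))$. No near pair joins $A$ to $B$. By \eqref{eq:inv},
$\mu(L_{i+1}\setminus B)\le a+2Ka\le\eta/2$. So the demands between $A$ and $B$ have mass at least
$a\eta/2=\eta^2/(12K)$, which is (i).

In the second case, take $Z=Z_0$. A successful search has $\mu(A_0)=1/m$ and
$\mu(A_{i+1})\ge\min\{K\mu(A_i),\eta/12\}$ for all $i$. Induction gives (ii). \qed

\subsection{Proof of Proposition \ref{prop:one}}\label{app:one}

Put $K=m^{1/(2c-1)}$, $\rho=\delta^2/4$ and $\eta=\rho^2/256$. Since $\rho\eta^2/24\ge2^{-31}\delta^{10}$,
it suffices to resolve mass $\rho\eta^2/(24K)$. If $K>\eta m/6$, then any singleton $\{u\}\subseteq U$
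resolves mass at least $\delta/m>\delta\eta/(6K)$, which is enough. So assume $K\le\eta m/6$. In
particular, $c\ge2$ and $m\ge8/\rho$.

For $v\in V$, define
\[
F_v=\{(x,y)\in H:\ (x,v)\in H\text{ and }d(x,y)\le d(x,v)\}.
\]
For each $x\in U$, at least half of the ordered pairs $(y,v)\in H(x)^2$ satisfy $d(x,y)\le d(x,v)$. The
average mass of $F_v$ over $v\sim\nu$ is therefore at least $\delta^2/2=2\rho$. Hence the set $V_0$ of
nodes $v$ for which $F_v$ has mass at least $\rho$ satisfies $\nu(V_0)\ge\rho$.

Fix $v\in V_0$, put $\tau(x)=d(x,v)/(2c-1)$, and order $U$ by nondecreasing $\tau$.
Lemma~\ref{lem:windows}, applied to $F_v$, gives sets $P,P',Q$. Apply Lemma~\ref{lem:growth} with
$t=2c-2$ and the layers
\[
(L_0,\dots,L_t)=(P,Q,P,Q,\dots,P,Q,P').
\]
For $x\in P\cup P'$ and $y\in Q$, in either order of the layers, call the pair a demand if $(x,y)\in F_v$,
and call it near if $d(x,y)<\tau(x)$.

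Suppose that outcome (i) occurs for some $v\in V_0$. Let $S$ be whichever of $A,B$ lies in the odd layer.
Every demand $(x,y)$ between $A$ and $B$ belongs to $H$ and satisfies
\[
d(y,S)=0,\qquad d(x,S)\ge\tau(x)\ge\frac{d(x,y)}{2c-1}.
\]
So $S$ resolves mass at least $\eta^2/(12K)$, and we are done.

Otherwise, outcome (ii) occurs for every $v\in V_0$. For each such $v$ we have $\pi(P)\ge\eta$, so
$\pi(P\setminus Z)\ge\eta/2$. Let $u\in P\setminus Z$. Then $(u,v)\in H$, because $F_v(u)$ is nonempty.
Since $K^t/m=1/K$, the points $s\in P'$ reached from $u$ have measure at least $\eta/(12K)$. Each of the
$2c-2$ steps from $u$ to such an $s$ is shorter than $\tau(x)$ for some $x\in P\cup\{s\}$, and
$\tau(x)\le\tau(s)$ by the ordering. Therefore
\[
d(v,s)-d(u,s)\ge(2c-1)\tau(s)-(2c-2)\tau(s)=\tau(s)\ge\tau(u)=\frac{d(u,v)}{2c-1},
\]
and $\{s\}$ resolves $(u,v)$. The triples $(v,u,s)$ obtained in this way have
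$\nu\times\pi\times\pi$ measure at least $\rho\cdot\frac\eta2\cdot\frac{\eta}{12K}$. So some singleton
$\{s\}$ resolves mass at least $\rho\eta^2/(24K)$, and we find it by trying all $s\in U$. \qed

\subsection{Proof of Lemma \ref{lem:er}}\label{app:erlemma}

We may assume $r,r'<n$. Explore $G$ from $A$ by breadth-first search, exposing only the pairs with an
endpoint in $N_{r-1}(A)$. This determines $N_r(A)$ and $b=|\partial N_r(A)|$. Conditionally,
$|\partial N_{r+1}(A)|$ is binomial with parameters $n-|N_r(A)|$ and $1-(1-\lambda/n)^b$. Its mean is at
most $\lambda b$, and it is at least $\lambda b(1-1/\ell)(1-\lambda/\ell)$ when $|N_r(A)|\le n/\ell$.

By the Chernoff bound with relative deviation $1/\ell$, (a) fails for given $A,r$ with probability at most
$e^{-|A|\ell^2/3}$. The first part of (b) fails for given $u,r$ with probability at most $e^{-\ell^2/3}$.
There are at most $n^{j+1}$ choices of $(A,r)$ with $|A|=j$, so a union bound applies. The second part of
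(b) follows by iteration for $r\le\log_\lambda n$, and is trivial for larger $r$.

For (c), explore from both $A$ and $B$. If $N_r(A)$ meets $N_{r'}(B)$, there is nothing to prove.
Otherwise the pairs between $\partial N_r(A)$ and $\partial N_{r'}(B)$ are unexposed, and the probability
that none of them is an edge is at most $e^{-(|A|+|B|)\ell^2}$. A union bound applies again. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The distortion guarantee is the stopping rule of Algorithm~\ref{alg}. Each iteration takes polynomial time
and removes at least one pair from $H$, so the total time is polynomial.

The set $U$ only shrinks. Put $m_i=2^{-i}n$, and let phase $i\ge0$ consist of the iterations with
$m_i/2<|U|\le m_i$. At most $m_in$ pairs have their first entry in the set $U$ with which the phase
begins. By Proposition~\ref{prop:one}, each iteration of the phase removes at least
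$2^{-31}\delta^{10}m_i^{-1/(2c-1)}\cdot m_in/2$ of them. Thus
\[
D\le2^{32}\delta^{-10}n^{1/(2c-1)}\sum_{i\ge0}2^{-i/(2c-1)}\le2^{34}c\,\delta^{-10}n^{1/(2c-1)},
\]
where we used $1-2^{-x}\ge x/2$ for $x\in[0,1]$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\theta=(1/2-\delta)/5$ and $D=\dim X_n$, and define $\beta>0$ by $(2c+1)/\alpha=1+5\beta$. Since $pn$
is polynomially large, w.h.p.\ $G$ is connected and all its degrees are at most $pn$. In that case each
node has at most $2(pn)^{2c-1}\le2\theta n$ nodes within distance $2c-1$. By parity, all other nodes of the
opposite side are at distance at least $2c+1$.

Suppose that such a graph has an $(\alpha,\delta)$-embedding $\x$, translated so that $\x_1=0$. At least
$(1/2-\delta-2\theta)n^2-1\ge2\theta n^2$ ordered pairs from opposite sides then have
$\|\x_u-\x_v\|\ge1+5\beta$. Fix in advance a maximal $\beta$-separated set $\mathcal N\subseteq X_n$
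containing $0$, and let $\y_u$ be a point of $\mathcal N$ nearest to $\x_u$. Then
\begin{enumerate}
\item[(1)] every edge $uv$ has $\|\y_u-\y_v\|\le1+2\beta$;
\item[(2)] at least $\theta n^2$ unordered pairs from opposite sides have $\|\y_u-\y_v\|\ge1+3\beta$.
\end{enumerate}
Let $\mathcal Y$ be the set of maps $\y:[n]\to\mathcal N$ that have $\y_1=0$, satisfy (2), and satisfy (1)
along some tree on $[n]$. This set does not depend on $G$, and it contains our rounded embedding. By
comparing volumes, a ball of radius $r$ contains at most $(1+2r/\beta)^D$ points of $\mathcal N$. Choosing
the tree and then the images along it gives $|\mathcal Y|\le n^n(5+2/\beta)^{Dn}$.

For a fixed $\y\in\mathcal Y$, property (1) requires that none of the pairs in (2) is an edge. This has
probability at most $e^{-p\theta n^2}=\exp(-\theta^2n^{1+1/(2c-1)})$. With
$\kappa=\theta^2/(2\log(5+2/\beta))$, the union bound over $\mathcal Y$ tends to $0$. \qed

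\subsection{Proof of Proposition \ref{prop:er}}\label{app:er}

We use two known facts about $G\sim\ER(\lambda/n)$ with fixed $\lambda>1$. First, w.h.p.\ $\Giant$ is the
only component of linear size, and its diameter is $O(\ell)$ \cite{RW10}. Second, for some $\gamma>0$,
w.h.p.\ there is a set $J$ of at least $\gamma n$ nodes such that every $A\subseteq J$ with $|A|\le|J|/2$
has at least $\gamma|A|$ neighbors in $J\setminus A$ \cite{Kri18}. Such a set is connected, so
$J\subseteq\Giant$. We work on these events and on the event of Lemma~\ref{lem:er}.

We claim that every nonempty $A\subseteq J$ with $|A|\le n/\ell^9$ has a radius $r$ with
\begin{equation}\label{eq:sphere}
r\le\log_\lambda(n/|A|)+O(\log\ell)\qquad\text{and}\qquad|\partial N_r(A)|\ge n/\ell^3 .
\end{equation}
Indeed, expansion in $J$ gives $|A|\ell^5$ nodes within distance $O(\log\ell)$ of $A$. So
$|\partial N_{r_0}(A)|\ge|A|\ell^4$ for some $r_0=O(\log\ell)$. Put
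$r_1=r_0+\lfloor\log_\lambda(n/|A|)\rfloor$. If $|N_{r_1}(A)|\le n/\ell$, then Lemma~\ref{lem:er}(a) gives
$|\partial N_{r_1}(A)|=\Omega(n\ell^4)$, which is impossible. Hence one of the $O(\ell)$ boundaries up to
radius $r_1$ has at least $n/\ell^3$ nodes, proving the claim.

By \eqref{eq:sphere} and Lemma~\ref{lem:er}(c), all nonempty $A,B\subseteq J$ satisfy
\begin{equation}\label{eq:conc}
|A|\,|B|\le n^2\lambda^{-d(A,B)}\ell^{O(1)}.
\end{equation}
Here a set with more than $n/\ell^9$ nodes is first replaced by a subset of size
$\lfloor n/\ell^9\rfloor$.

Take $\delta_0=\gamma^2/4$ and $t=\alpha^{-1}\log_\lambda(n/\ell^5)$. By Lemma~\ref{lem:er}(b), only
$o(n^2)$ pairs are at distance less than $\alpha t$. So in an $(\alpha,\delta_0)$-embedding, at least
$\gamma^2n^2/2$ ordered pairs of $J$ differ by at least $t$ in some coordinate. Each coordinate $f$ is
$1$-Lipschitz. A pair with $f(v)-f(u)\ge t$ lies in $\{f\le j\}\times\{f\ge j+t-1\}$ for
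$j=\lceil f(u)\rceil$, and $j$ takes $O(\ell)$ values. By \eqref{eq:conc}, one coordinate therefore
separates at most $n^{2-1/\alpha}\ell^{O(1)}$ of these pairs. The bound on $D$ follows. \qed

\subsection{Proof of Theorem \ref{thm:gnn}}\label{app:gnn}

We use the following form of the estimate for the Kolmogorov widths of the Euclidean ball in $\ell_\infty$
\cite{Kas77,GG84}. There is an absolute constant $C$ such that, for all $M,k\ge1$, there are
$\g_1,\dots,\g_M\in\R^k$ with
\begin{equation}\label{eq:width}
\min_{\z\in\R^k}\ \max_{j\le M}\,|\langle\z,\g_j\rangle-\xi_j|\le C\|\xi\|_2\sqrt{\log(eM)/k}
\qquad\text{for every }\xi\in\R^M .
\end{equation}

\noindent\textbf{The network and the norm.} For $0\le i\le\log_2\Lambda$, let class $i$ consist of all
possible views of depth $1,\dots,T$ whose size lies in $[2^i,2^{i+1})$ and is at most $\Lambda$. It has
$M_i\le Tn\cdot(n^2)^{2^{i+1}}\le n^{6\cdot2^i}$ members. Give each class its own block of
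$k=\lceil C'\varepsilon^{-2}T^2\Lambda\log n\rceil$ coordinates, where $C'$ is a large absolute constant.
In that block, assign to its views the vectors of \eqref{eq:width}.

Superscripts will indicate the graph. Take the convex hull of the vectors $\pm(\x^{G'}_x-\x^{G'}_y)$, over
all graphs $G'$ on $[n]$ and all their edges $xy$. It is the unit ball of a norm on its span, and we extend
this norm arbitrarily to $\R^D$. The embedding is then admissible on every graph.

\medskip
\noindent\textbf{A test function on all graphs.} Fix $G,u,v,a,b$ as in the theorem. Since $\Lambda_a(u)$
is nondecreasing in $a$, we may decrease $a$ and $b$ and assume $1\le a+b\le d_G(u,v)$. For
$1\le r\le a$, let $W_r=\{h^G_r(w):d_G(u,w)\le a-r\}$. For any graph $G'$ and node $x$, put
\[
\phi^{G'}_u(x)=\sum_{r=1}^a\mathbf 1\bigl\{h^{G'}_r(x)\in W_r\bigr\}.
\]
Define $\phi^{G'}_v$ in the same way from $v$ and $b$, and let $\phi^{G'}=\phi^{G'}_u-\phi^{G'}_v$.

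Suppose that $h^{G'}_r(x)\in W_r$. Then $d_G(u,x)\le a-r$, and the walks of length at most $r$ from $x$ are
the same in $G$ and $G'$. In particular, $x$ has the same neighbors in both graphs. If $r\ge2$, each
neighbor $y$ also has $h^{G'}_{r-1}(y)=h^G_{r-1}(y)\in W_{r-1}$. Summing over $r$ gives
$\phi^{G'}_u(y)\ge\phi^{G'}_u(x)-1$ on every edge $xy$ of $G'$. So $\phi^{G'}_u$ is $1$-Lipschitz on $G'$,
and likewise $\phi^{G'}_v$.

Suppose that $\phi^{G'}_u(x)>0$ and $\phi^{G'}_v(y)>0$, where $x,y$ are equal or adjacent in $G'$. Then
they are equal or adjacent in $G$, so $d_G(u,v)\le(a-1)+1+(b-1)$, a contradiction. On each edge of $G'$,
one of the two functions therefore vanishes at both ends. Hence $\phi^{G'}$ is $1$-Lipschitz on every
graph $G'$. On $G$ itself, $\phi^G(u)=a$ and $\phi^G(v)=-b$.

\medskip
\noindent\textbf{A linear functional.} We can write $\phi^{G'}(x)=\sum_{r=1}^T\xi(h^{G'}_r(x))$, with
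coefficients $\xi(h)\in\{0,\pm1\}$ that do not depend on $G'$. The views with $\xi(h)\ne0$ have positive
size, and their total size is at most $\Lambda_a(u)+\Lambda_b(v)\le2\Lambda$. Each has size at most
$\Lambda$, so it belongs to a class. The restriction $\xi^{(i)}$ of $\xi$ to class $i$ thus satisfies
\[
\|\xi^{(i)}\|_2^2\,\log(eM_i)\le2^{1-i}\Lambda\,(1+6\cdot2^i\log n)=O(\Lambda\log n).
\]
Applying \eqref{eq:width} in each block gives $\z\in\R^D$ with
$|\langle\z,\g(h)\rangle-\xi(h)|\le\varepsilon/(4T)$ for all views $h$. Consequently
$|\langle\z,\x^{G'}_x\rangle-\phi^{G'}(x)|\le\varepsilon/4$ for all $G'$ and $x$. So $\z$ is at most
$1+\varepsilon/2$ on the convex hull above. The vector $\x_u^G-\x_v^G$ lies in the span of this hull,
because $u$ and $v$ are joined by a path. Therefore
\[
\|\x^G_u-\x^G_v\|\ge\frac{a+b-\varepsilon/2}{1+\varepsilon/2}\ge(1-\varepsilon)(a+b),
\]
as required. \qed

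\subsection{Proof of Theorem \ref{thm:gnn-er}}\label{app:gnn-er}

We work on the same events as in Appendix~\ref{app:er}.

\medskip
\noindent\textbf{Part (i).} For $u\in\Giant$, let $r_u$ be the first radius with
$|\partial N_{r_u}(u)|\ge\ell^4$. It exists and is $O(\ell)$, since $\Giant$ has linear size and diameter
$O(\ell)$. Lemma~\ref{lem:er}(b) gives $|N_{r_u+s}(u)|=O(\ell^5\lambda^s)$ for all $s\ge0$. For
$s=\lceil\frac12\log_\lambda n\rceil$, part (a) then gives
$|\partial N_{r_u+s}(u)|=\Omega(\ell^4\sqrt n)$. By part (c),
\[
d(u,v)\le r_u+r_v+\log_\lambda n+3\qquad\text{for all }u,v\in\Giant .
\]
Put $t=\lceil\frac1{2\alpha}\log_\lambda n\rceil+2$ and $a_u=r_u+t$. Then $a_u+a_v\ge d(u,v)/\alpha+1$.

We next bound $\Lambda_{a_u}(u)$. By Lemma~\ref{lem:er}(b), all degrees are $O(\ell^4)$ and
$|E_r(w)|=O(\ell^8\lambda^r)$. For $r\le t$, there are $O(\ell^5\lambda^{t-r})$ nodes
$w\in N_{a_u-r}(u)$, and they contribute $O(\ell^{13}\lambda^t)$. For $r>t$, there are $O(\ell^5)$ such
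nodes. Each has $E_r(w)\subseteq E_{a_u}(u)$, a set of size $O(\ell^9\lambda^t)$. Summing over $r$ gives
$\Lambda_{a_u}(u)=O(\ell^{15}n^{1/(2\alpha)})$.

Apply Theorem~\ref{thm:gnn} with $\Lambda=\ell^{16}n^{1/(2\alpha)}$, $\varepsilon=\ell^{-2}$, and
$T=O(\ell)$ large enough to exceed every $a_u$. Uniformly over distinct $u,v\in\Giant$,
\[
\|\x_u-\x_v\|\ge\min\{d(u,v),\ d(u,v)/\alpha+1\}-o(1)\ge d(u,v)/\alpha
\]
for large $n$, because $\alpha>1$ and $d(u,v)\ge1$.

\medskip
\noindent\textbf{Part (ii).} Put $q=n^{1/(2\alpha)}\ell^{-C_1}$ and $m=\lceil n/q\rceil$, with $C_1$ to be
chosen. By \eqref{eq:sphere}, every $W\subseteq J$ of size $m$ has $|\partial N_r(W)|\ge n/\ell^3$ for some
$r\le R:=\log_\lambda q+C_0\log\ell$. By Lemma~\ref{lem:er}(b), balls of radius $R$ have at most
$q\ell^{C_2}$ nodes. The constants $C_0,C_2$ depend only on $\lambda$.

For a uniformly random such $W$, the expected number of ordered pairs of $W$ within distance
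$\alpha(2R+5)$ is at most
\[
m+O\bigl(m^2\ell^4\lambda^{\alpha(2R+5)}/n\bigr)=m+m^2\ell^{O(1)-2\alpha C_1},
\]
where the $O(1)$ does not depend on $C_1$. Choose $C_1$ so that this is at most $m^2\ell^{-2C_2-7}$, and
take a set $W$ meeting this bound, together with its radius $r$. The \emph{owner} of a node of
$\partial N_r(W)$ is its nearest node in $W$, with ties broken by index.

Suppose that $\Giant$ has an $(\alpha,0)$-embedding into $X_n$, where $D=\dim X_n\le q/\ell^8$. Translate
it so that some node of $W$ is mapped to $0$, and round it on $W$ to a fixed maximal $1$-separated subset
of $X_n$. This gives a map $\y$ on $W$ with values of norm $O(\ell)$. Call a pair of nodes of
$\partial N_r(W)$ \emph{forbidden} if their owners $w,w'$ have $\|\y_w-\y_{w'}\|>2r+3$.

Adjacent nodes have owners within distance $2r+1$, so no forbidden pair is an edge. A pair that is not
forbidden has owners within distance $\alpha(2r+5)$. The number of such ordered pairs is at most
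$m^2\ell^{-2C_2-7}(q\ell^{C_2})^2\le4n^2/\ell^7$. So at least $n^2/(3\ell^6)$ unordered pairs are
forbidden.

It remains to show that w.h.p.\ no triple $(W,r,\y)$ has these two properties. Fix a triple, and expose
the pairs with an endpoint in $N_{r-1}(W)$. This determines $\partial N_r(W)$, the owners and the forbidden
pairs, and leaves all pairs inside $\partial N_r(W)$ unexposed. The probability that there are at least
$n^2/(3\ell^6)$ forbidden pairs and none is an edge is thus at most $\exp(-n/(3\ell^6))$. By the volume
bound of Appendix~\ref{app:lower}, the number of triples is at most
$n^{m+1}\ell^{O(Dm)}=\exp(O(n/\ell^7))$. The union bound tends to $0$. \qed

\end{document}
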